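# The Best-Response Complexity of Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Large games are often accessible only through best-response oracles. We ask how many oracle calls are needed to find an $\epsilon$-equilibrium of an $n$-player general-sum game of Littlestone, or sequential fat-shattering, dimension $d$. For coarse correlated equilibria, the bound of Assos et al. (2023) is exponential in both $n$ and $1/\epsilon$. We give an algorithm with $n^4\,O(1/\epsilon)^{4d+3}$ calls and show that the degree must be at least $d$. For correlated equilibria, we show that no polynomial algorithm exists. With $\Theta(1/\epsilon)$ players and $d\ge 2\log_2(1/\epsilon)$, the complexity is $2^{\tilde\Theta(d/\epsilon)}$. With polynomially many players, it is $2^{\Omega(1/\sqrt\epsilon)}$ already for win-lose games of dimension two. Exponential dependence on $1/\epsilon$ remains necessary when each query reveals every player's entire payoff vector.

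## 1 Introduction

Multi-agent learning routinely deals with games whose actions are policies or predictors. Such actions cannot be listed, but one can often optimize a single player's action against a fixed distribution of opponents. Double oracle methods and their multi-player extensions build equilibria out of these best responses (McMahan et al., 2003; Marris et al., 2021).

The difficulty is that a best response may reveal very little. Suppose two players each name an integer up to $m$ and the larger number wins. The oracle can always return one more than the largest number seen, so it takes $m-1$ calls to discover the dominant action.

Assos et al. (2023) show that such behavior is controlled by the Littlestone dimension $d$ of the game. Their algorithm finds an $\epsilon$-coarse correlated equilibrium (CCE) of an $n$-player game in $2^{O(nd/\epsilon^3)}$ calls. Finite dimension also guarantees an $\epsilon$-correlated equilibrium (CE), by the swap-regret reductions of Dagan et al. (2024) and Peng and Rubinstein (2024). These again take a number of rounds exponential in $1/\epsilon$. Neither line of work determines whether its exponential is inherent in finding the equilibrium.

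This paper answers both questions. The exponential can be removed for CCE, and it cannot be removed for CE.

### 1.1 Problem, Settings, and Results

**Settings.** Payoffs lie in $[0,1]$ and action sets may be infinite. Each player's actions define a class of functions of the opponents' profile, and $d$ bounds the sequential fat-shattering dimension of these classes at scale $\epsilon/10$. In a *win-lose* game, where payoffs are in $\{0,1\}$, this is the Littlestone dimension. We count calls to an exact best-response oracle.

**Results.**

| Goal | Upper bound | Lower bound |
|---|---|---|
| $\epsilon$-CCE | $n^4\lceil 320/\epsilon\rceil^{4d+3}$ (Theorem 5.1) | $\lfloor 1/(4d\epsilon)\rfloor^d-1$, for three players (Theorem 4.1) |
| $\epsilon$-CE | $2^{O((d\log(2/\epsilon)+\log n)/\epsilon)}$ (Theorem 6.1) | $2^{\Omega(d/\epsilon)}$ for $d\ge2\log_2(1/\epsilon)$, and $2^{\Omega(d/\sqrt\epsilon)}$ for $d\ge2$ (Theorem 7.1) |

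The two CE lower bounds use $O(1/\epsilon)$ and $O(d\epsilon^{-5/2})$ players, respectively. The first matches the upper bound up to a factor $O(\log(1/\epsilon))$ in the exponent. The second gives win-lose games of dimension two in which a CCE takes polynomially many calls and a CE takes exponentially many.

We also consider games with at most $2^\lambda$ publicly known actions per player, where a query returns whole payoff vectors. For $\lambda\ge\epsilon^{-2}$, finding a CE takes $\lambda^{\Omega(1/\epsilon)}$ queries (Theorem 7.2). This matches the swap-regret algorithms up to the constant in the exponent.

### 1.2 Framework Overview

- **Coarse equilibria.** We treat the problem as a zero-sum game between a mediator and a deviator.
  - *Offsets.* Adding a heavily weighted current solution to a query forces the oracle to return a deviation that is nearly worst for that solution. We nest such queries.
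  - *Counting.* If the nested search keeps failing, the returned deviations form a large hierarchy. Bounded dimension rules out deep hierarchies.
- **Correlated equilibria.** We encode a counter with $L$ digits in the action profile.
  - *One deviation.* A fixed deviation gains $\Omega(1/L)$, on average over the players, until the counter reaches its last value.
  - *Slow progress.* The targets of this deviation tie with less informative actions. Each oracle call therefore advances the counter by at most one.

## 2 Related Work

**Infinite Games & Oracles.** Hanneke et al. (2021) and Daskalakis and Golowich (2022) connect equilibria of infinite games to online learnability. The closest work is Assos et al. (2023), whose setting differs from ours in two ways.

First, they allow approximate best responses, while our algorithms use exact ones. Our lower bounds apply to both.

Second, they index each class by the opponents' profiles, which is dual to our convention. For win-lose games either dimension is bounded by a function of the other, since both are tied to the threshold dimension (Alon et al., 2019). Theorem 5.1 is thus polynomial for win-lose games of fixed dimension under either convention.

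Exponential dependence on the dimension is known to be necessary with optimization oracles (Hazan and Koren, 2016; Kozachinskiy and Steifer, 2024). Zhang and Sandholm (2024) prove lower bounds for the double oracle algorithm itself. Our counting lemma uses the splitting argument of Littlestone (1988). It is related to the sequential Sauer lemma of Rakhlin et al. (2010) and to the recursive analysis of Kozachinskiy and Steifer (2024).

**Swap Regret & Correlated Equilibria.** Theorem 6.1 uses the multi-level telescoping argument of Dagan et al. (2024) and Peng and Rubinstein (2024). Those papers also prove exponential lower bounds for swap regret. We borrow their idea of traversing a tree while rewarding the current root-to-leaf path. A regret lower bound does not cover an algorithm that chooses its own queries and may discard or reweight them, which is the case we treat. Anagnostides et al. (2026a,b) study the hardness of computing correlated equilibria, including beyond normal-form games. Our proofs do not rely on their results.

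## 3 Problem Statement

**Games and Equilibria.** Player $i\in[n]$ has action set $A_i$ and payoff $u_i:A\to[0,1]$, where $A=\prod_iA_i$. All distributions are finitely supported, and payoffs extend to them by expectation. Let $\epsilon\in(0,1)$. A distribution $\mu$ on $A$ is an *$\epsilon$-CE* if
$$\mathbb E_{a\sim\mu}\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]\le\epsilon$$
for every $i$ and every $\phi:A_i\to A_i$. It is an *$\epsilon$-CCE* if this holds for all constant maps $\phi$.

**Definition 3.1 (Sequential Fat-Shattering; Rakhlin et al., 2010).** Consider a complete binary tree whose internal nodes carry pairs $(x,s)$ with $s\in\mathbb R$. A function class *$\alpha$-shatters* the tree if, for every root-to-leaf path, some function $f$ in the class has $f(x)\le s$ at each left turn and $f(x)\ge s+\alpha$ at each right turn. The largest depth of such a tree is $\operatorname{sfat}_\alpha$. The empty class has dimension $-1$.

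For $d\ge1$, a game has *dimension at most $d$* if $\operatorname{sfat}_{\epsilon/10}\{u_i(b,\cdot):b\in A_i\}\le d$ for every $i$.

**Oracle Access.** Given $i$ and a distribution on $A_{-i}$, the oracle returns an action maximizing player $i$'s expected payoff. We assume a maximizer exists, and ties may be broken arbitrarily. An algorithm receives a starting profile. Its queries and output may use the starting actions and any actions returned by the oracle. Evaluating payoffs on these actions is free.

The restriction to revealed actions is harmless for our lower bounds. Given a finite game, name each action by an independent uniform point of $[0,1]$, and let every other point be a copy of the starting action. The dimension is unchanged. With probability one, a terminating algorithm never uses an unrevealed name.

## 4 Warm-up: A Three-Player Hiding Game

We begin with a lower bound for CCE, which introduces the idea of a slowly advancing counter.

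**Theorem 4.1.** Let $m=\lfloor1/(4d\epsilon)\rfloor\ge2$. There is a three-player win-lose game of dimension at most $d$, with an oracle, in which finding an $\epsilon$-CCE takes at least $m^d-1$ calls.

*Proof.* Two hiders choose strings in $[m]^d$, ordered lexicographically. A seeker chooses $(j,c)\in[d]\times[m]$. A hider who plays $y$, while the other hider plays $y'$, is *caught* if both of the following hold:

- $y_{<j}=y'_{<j}$ and $y_j=c$;
- either $c<y'_j$, or $j=d$ and $c=y'_d$.

A hider gets payoff 1 if she is not caught. The seeker gets payoff 1 if somebody is caught.

For each pair of strings, exactly one action of the seeker wins, so his class has dimension at most 1. For a hider facing a fixed profile, the caught strings are either none or all strings with a given prefix. In a shattered tree, follow the "caught" branch at every node. The consistent strings are always those with some prefix, and this prefix must grow at each step. So the depth is at most $d$.

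A uniformly random deviation earns the seeker $1/(dm)\ge4\epsilon$. In an $\epsilon$-CCE, somebody is therefore caught with probability at least $3\epsilon$. A hider whose string is larger than the other's is never caught. If the last string is never played, deviating to it gains one of the hiders at least $3\epsilon/2$. Hence every $\epsilon$-CCE uses the last string.

Start both hiders at the first string. Until the last string is revealed, the oracle can answer each hider's query with the successor of the largest string in the query. Reaching the last string takes $m^d-1$ calls. ∎

## 5 Coarse Correlated Equilibria: A Polynomial Algorithm

**Theorem 5.1.** In every $n$-player game of dimension at most $d$, an $\epsilon$-CCE can be found with at most $n^4\lceil320/\epsilon\rceil^{4d+3}$ calls. The algorithm does not need to know $d$, and its expected number of arithmetic operations and payoff evaluations is polynomial in this bound.

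We prove a more general statement that is also used in Section 6. Let $h:X\times Y\to[-1,1]$, let $\gamma\in(0,1/2]$, and put $N=\lceil8/\gamma\rceil$. For a finitely supported nonnegative measure $w$ on $X$, write
$$h(w,y)=\sum_xw(x)h(x,y),\qquad F(w)=\min_{y\in Y}h(w,y).$$
The function $F$ is concave and positively homogeneous. For $V\subseteq Y$, write $\dim V=\operatorname{sfat}_{2\gamma}\{h(\cdot,y):y\in V\}$. We are given two subroutines.

- $\mathrm{Worst}(w)$ returns a minimizer of $h(w,\cdot)$.
- $\mathrm{Fit}(K)$, for finite $K\subseteq Y$, returns a distribution $p$ on $X$ with $h(p,y)\ge8\gamma$ for all $y\in K$.

**Proposition 5.2.** Suppose $Y$ is a union of $n$ sets of dimension at most $d$. With at most $n^3N^{4d+3}$ subroutine calls, one can find a convex combination $p$ of outputs of Fit such that $F(p)\ge-\gamma$.

**Algorithm 1: $\mathrm{Improve}(k,w,\eta)$.** A global set $K$ stores every output of Worst.

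1. Call $\mathrm{Worst}(w)$ to obtain $F(w)$. If $k=0$, fail.
2. Make up to $N$ *attempts*, each as follows.
   - (a) Set $p\leftarrow\mathrm{Fit}(K)$.
   - (b) Use Worst to compute the *deficit* $\delta=F(w)-F(w+p)$. If $\delta\le\eta$, return $p$.
   - (c) Put $\bar w=w+(1-\gamma)p$ and call $\mathrm{Improve}(k-1,\bar w/\gamma,\delta/2)$. If it fails, end this attempt. If it returns $p'$, set $p\leftarrow(1-\gamma)p+\gamma p'$ and go to (b).
3. Fail.

**Proof Sketch.** Each successful recursive call shrinks the deficit by a fixed factor, which bounds the cost. Each failed attempt ends with a distribution that is bad against the elements just found and good against all earlier ones. A failure at depth $k$ thus produces $N^k$ hierarchically separated elements. This is impossible once $k$ exceeds $2d+\log n/\log(N/2)$.

### 5.1 Successful Steps Shrink the Deficit

**Lemma 5.3.** For $0<\eta\le1$, $\mathrm{Improve}(k,w,\eta)$ makes at most $N^{2k}/\eta$ subroutine calls.

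*Proof.* The case $k=0$ is immediate, so let $k\ge1$. Since $h\ge-1$, every deficit is at most 1.

As $\bar w=\gamma w+(1-\gamma)(w+p)$, concavity gives $F(\bar w)\ge F(w)-(1-\gamma)\delta$. If the recursive call succeeds, homogeneity gives $F(\bar w+\gamma p')\ge F(\bar w)-\gamma\delta/2$. The next deficit is therefore at most $(1-\gamma/2)\delta$.

Within one attempt, the deficits at step (c) all exceed $\eta$, so their reciprocals sum to at most $2/(\gamma\eta)$. By induction, the attempt costs at most
$$2+\sum_\delta\Big(1+\frac{2N^{2k-2}}{\delta}\Big)\le2+\frac{6N^{2k-2}}{\gamma\eta}.$$
The total is at most $1+2N+6N^{2k-1}/(\gamma\eta)\le8N^{2k-1}/(\gamma\eta)\le N^{2k}/\eta$. ∎

### 5.2 Failure Produces a Separated Set

**Definition 5.4 (Separated Set).** A singleton in $Y$ is *$0$-separated*. A set is *$k$-separated* if it is a union of $(k-1)$-separated sets $Z_1,\dots,Z_N$ for which there are distributions $p_1,\dots,p_N$ with
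$$h(p_j,y)\le4\gamma\ \text{ for }y\in Z_j,\qquad h(p_j,y)\ge8\gamma\ \text{ for }y\in Z_1\cup\dots\cup Z_{j-1}.$$

The sets $Z_j$ are disjoint, so a $k$-separated set has $N^k$ elements.

**Lemma 5.5.** When $\mathrm{Improve}(k,w,\eta)$ fails, $K$ contains a $k$-separated set whose elements all satisfy $h(w,y)\le F(w)+2$.

*Proof.* For $k=0$, take the output of $\mathrm{Worst}(w)$.

For $k\ge1$, let $p_j$ be the value of $p$ when attempt $j$ ends, and let $\bar w=w+(1-\gamma)p_j$. By induction and homogeneity, the failed recursive call leaves a $(k-1)$-separated set $Z_j\subseteq K$ on which $h(\bar w,y)\le F(\bar w)+2\gamma$. The deficit was positive, so $F(\bar w)\le F(w+p_j)+\gamma\le F(w)+\gamma$. Hence, for $y\in Z_j$,
$$\big[h(w,y)-F(w)\big]+(1-\gamma)h(p_j,y)\le3\gamma .$$
The bracket is nonnegative, which gives $h(p_j,y)\le4\gamma$. Since $h(p_j,y)\ge-1$, the bracket is also at most $1+2\gamma\le2$.

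Finally, $p_j$ is a convex combination of outputs of Fit computed during attempt $j$, including its recursive calls. Throughout that attempt, $K$ contained $Z_1,\dots,Z_{j-1}$. So $h(p_j,y)\ge8\gamma$ on those sets. ∎

### 5.3 Separated Sets Have Large Dimension

**Lemma 5.6.** If $Z$ is $k$-separated and $V\subseteq Z$ has $\dim V\le r$, then $|V|\le2^k(2N/\gamma)^r$.

*Proof.* We use induction on $k$. We may assume $k\ge1$ and $\dim V=r\ge0$, as the other cases are immediate.

For $x\in X$, let $\psi(x)$ be the least value $s$ of $h(x,\cdot)$ on $V$ for which $\{y\in V:h(x,y)\le s\}$ has dimension $r$. Define
$$V_x^-=\{y\in V:h(x,y)<\psi(x)\},\qquad V_x^+=\{y\in V:h(x,y)\ge\psi(x)+2\gamma\}.$$
By minimality, $\dim V_x^-<r$. Also $\dim V_x^+<r$, since otherwise $V$ would shatter a tree of depth $r+1$ with root $(x,\psi(x))$.

Call an index $j$ *low* if $\mathbb E_{x\sim p_j}\psi(x)<5\gamma$. We use $|h-\psi|\le2$ in both of the following cases.

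- If $j$ is not low, each $y\in V\cap Z_j$ has $\mathbb E_{p_j}[\psi(x)-h(x,y)]\ge\gamma$. So $\Pr_{p_j}[y\in V_x^-]\ge\gamma/2$.
- If $j$ is low and $i<j$, each $y\in V\cap Z_i$ has $\mathbb E_{p_j}[h(x,y)-\psi(x)]>3\gamma$. So $\Pr_{p_j}[y\in V_x^+]\ge\gamma/2$.

These cases cover every $Z_i$ except the one with the last low index, if there is one. For a covered index, averaging over $x$ gives a subset of $V\cap Z_i$ that has dimension below $r$ and contains at least a $\gamma/2$ fraction of it. With $\Lambda=2N/\gamma$, the induction hypothesis now gives
$$|V|\le2^{k-1}\Lambda^r+N\cdot\frac2\gamma\cdot2^{k-1}\Lambda^{r-1}=2^k\Lambda^r.\qquad∎$$

### 5.4 Proof of Theorem 5.1

*Proof of Proposition 5.2.* Run $\mathrm{Improve}(k,0,\gamma)$ for $k=1,2,\dots$ until it succeeds. Since $F(0)=0$, the output satisfies $F(p)\ge-\gamma$.

If the run at depth $k$ fails, Lemmas 5.5 and 5.6 give
$$N^k\le n2^k(2N/\gamma)^d\le n2^k(N/2)^{2d}.$$
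Thus $k\le k_0:=2d+\log n/\log(N/2)$. By Lemma 5.3, the total cost is at most $2N^{2k_0+2}/\gamma$. This is at most $n^3N^{4d+3}$ because $N\ge16$. ∎

*Proof of Theorem 5.1.* Put $\gamma=\epsilon/40$, $X=A\times A$ and $Y=\{(i,b):i\in[n],\,b\in A_i\}$. Define
$$\operatorname{reg}((a,a');i,b)=u_i(b,a_{-i})-u_i(a'_i,a_{-i}),\qquad h=9\gamma-\tfrac12\operatorname{reg}.\tag{1}$$
Then $|h|\le1$. Each player's part of $Y$ has dimension at most $d$, because scale $2\gamma$ for $h$ corresponds to scale $\epsilon/10$ for $u_i$. One call to Worst costs $n$ best responses. Fit must achieve $\operatorname{reg}\le2\gamma$ on $K$, and Proposition 5.2 then gives $\operatorname{reg}\le20\gamma=\epsilon/2$ on all of $Y$.

To implement Fit, restrict the game to the starting actions and those in $K$. Compute a $2\gamma$-CCE of this finite game and set $a'=a$. This needs no oracle calls.

The finite game can be solved efficiently. If all players run Hedge with sampled actions for $O(\log(n(|K|+2))/\gamma^2)$ rounds, the empirical distribution of play is a $2\gamma$-CCE with probability at least $1/2$ (Cesa-Bianchi and Lugosi, 2006, Chapter 4). We check the result and repeat if necessary.

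The final distribution is supported on pairs with $a'=a$, so its marginal on $a$ is an $\epsilon$-CCE. Every measure used is supported on profiles produced by Fit, which gives the bound on running time. ∎

## 6 Correlated Equilibria: An Exponential Algorithm

**Theorem 6.1.** In every $n$-player game of dimension at most $d$, an $\epsilon$-CE can be found with $2^{O((d\log(2/\epsilon)+\log n)/\epsilon)}$ calls.

**Proof Sketch.** We nest $O(1/\epsilon)$ copies of Proposition 5.2. Each level does almost as well as any deviation that knows the preceding levels. Swap regret then telescopes, as in Dagan et al. (2024) and Peng and Rubinstein (2024).

*Proof.* Let $L=\lceil2/\epsilon\rceil$. A *stack* is a sequence $\sigma=(\sigma^1,\dots,\sigma^L)$ of product distributions on $A$. Let $\bar\sigma$ be the product distribution with marginals $\frac1L\sum_k\sigma_i^k$.

Call a distribution over stacks *good at level $k$* if
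$$\mathbb E\big[u_i(\beta(\sigma^{<k}),\bar\sigma_{-i})-u_i(\sigma_i^k,\bar\sigma_{-i})\big]\le\epsilon/2\tag{2}$$
for every player $i$ and every map $\beta$ from prefixes to mixed actions of $i$. This property is preserved under mixtures.

We define a procedure $\mathrm{Build}(\sigma^{<\ell})$. It returns a distribution over stacks that extend the given prefix, good at all levels $k\ge\ell$. For $\ell=L+1$, it returns the point mass. For $\ell\le L$, it applies Proposition 5.2 to (1), with the following implementation of $\mathrm{Fit}(K)$.

1. Each player runs Hedge on her starting action and her actions in $K$.
2. In each round, let $\sigma^\ell$ be the product of the current mixed actions, and compute $\nu=\mathrm{Build}(\sigma^{\le\ell})$. Player $i$ receives the reward vector $b\mapsto\mathbb E_\nu\,u_i(b,\bar\sigma_{-i})$.
3. After $H=O(\log(|K|+2)/\gamma^2)$ rounds, let $\bar\nu$ be the average of the distributions $\nu$. Return the law of $(a,a')$, where $\sigma\sim\bar\nu$ and then $a\sim\bar\sigma$ and $a'\sim\sigma^\ell$ independently.

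After $H$ rounds, Hedge has average regret at most $2\gamma$, even when rewards depend on its current mixed action (Freund and Schapire, 1997). So this is a valid implementation.

Proposition 5.2 returns a convex combination of outputs of Fit, and Build returns the same combination of the distributions $\bar\nu$. The result is good at level $\ell$ because $\sigma^{<\ell}$ is fixed. It is good at later levels because it is a mixture of outputs of recursive calls.

Run Build on the empty prefix, draw a stack $\sigma$ from the result, and output the law of $a\sim\bar\sigma$. Given $\phi:A_i\to A_i$, apply (2) with $\beta(\sigma^{<k})=\phi(\sigma_i^{k-1})$ for $k=2,\dots,L$. The gain from $\phi$ is
$$\frac1L\sum_{k=1}^L\mathbb E\big[u_i(\phi(\sigma_i^k),\bar\sigma_{-i})-u_i(\sigma_i^k,\bar\sigma_{-i})\big]\le\frac\epsilon2+\frac1L\le\epsilon .$$

Let $P=n^3N^{4d+3}$. Each invocation of Build makes at most $nP$ best-response calls of its own and $O(P\log P/\gamma^2)$ recursive calls. The total is $P^{O(L)}$. ∎

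## 7 Correlated Equilibria: Exponential Lower Bounds

Throughout this section, $\epsilon$ is smaller than an absolute constant.

**Theorem 7.1 (Best Responses).**

(a) For every $d\ge2\log_2(1/\epsilon)$, there is a game with $O(1/\epsilon)$ players and dimension at most $d$, with an oracle, in which finding an $\epsilon$-CE takes $2^{\Omega(d/\epsilon)}$ calls.

(b) For every $d\ge2$, there is a win-lose game with $O(d\epsilon^{-5/2})$ players and dimension at most $d$, with an oracle, in which finding an $\epsilon$-CE takes $2^{\Omega(d/\sqrt\epsilon)}$ calls.

In the next theorem, the action sets are public and the algorithm may use any action. A *payoff-vector query* submits a pure profile $a$ and receives $u_i(b,a_{-i})$ for all $i$ and all $b\in A_i$.

**Theorem 7.2 (Payoff Vectors).** Let $\lambda\ge\epsilon^{-2}$. Suppose a randomized algorithm finds an $\epsilon$-CE with probability at least $1/2$ in every game with at most $1/\epsilon$ players and at most $2^\lambda$ actions per player. Then it makes $\lambda^{\Omega(1/\epsilon)}$ payoff-vector queries in the worst case.

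For comparison, the algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024) reach average swap regret $\epsilon$ in $(\lambda/\epsilon)^{O(1/\epsilon)}$ rounds. Their reward vectors can be estimated from payoff-vector queries by sampling.

**Proof Sketch.** Actions are nodes of a tree. The furthest position among a player's opponents determines a leaf, and she is rewarded near the path to that leaf. We cut the cyclic order of the levels at the digit that the counter would increment next, and let rewards increase along the resulting order. Moving to the next level is then profitable, although the move itself does not depend on the counter. Only a player who is strictly ahead of all the others can escape this argument.

### 7.1 One Deviation Gains Until the Counter Ends

Fix integers $L,m\ge2$ and $n\ge24L$. Every player's action set is the set $W$ of nonempty strings over $[m]$ of length at most $L$. Strings of length $L$ are *leaves*, identified in lexicographic order with $1,\dots,M$, where $M=m^L$. Note that $|W|\le2M$.

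The *position* $\operatorname{pos}(z)$ is the first leaf extending $z$. Only the last leaf has position $M$.

For a leaf $t<M$, let $j^*$ be the last index with $t_{j^*}<m$, and put
$$B_j(t)=\{t_{<j}\,c:\ t_j\le c\le m\},\qquad j\in[L].$$
The *blocks* $C_0,\dots,C_L$ of $t$ are the following disjoint sets, in this order:
$$\{t_{\le j^*}\},\quad B_{j^*+1}(t),\dots,B_L(t),\quad B_1(t),\dots,B_{j^*-1}(t),\quad B_{j^*}(t)\setminus\{t_{\le j^*}\}.$$
Define $U_t(z)=\frac12+\frac k{2L}$ for $z\in C_k$, and $U_t(z)=0$ outside the blocks. Put $U_M=0$. The *counter game* has payoffs
$$u_i(a)=U_{t(a_{-i})}(a_i),\qquad t(a_{-i})=\max_{i'\ne i}\operatorname{pos}(a_{i'}).$$

Let $z^\circ$ be the one-letter string $m$. Let $\phi$ append the letter $m$ to each non-leaf and send each leaf to $z^\circ$. For any game on these actions, define
$$G_i(a)=\big[u_i(\phi(a_i),a_{-i})-u_i(a)\big]+\frac1{2L}\big[u_i(z^\circ,a_{-i})-u_i(a)\big],\qquad G=\frac1n\sum_iG_i .$$
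Then $|G_i|\le2$, and every $\epsilon$-CE $\mu$ satisfies
$$\mathbb E_\mu G\le2\epsilon.\tag{3}$$

**Lemma 7.3.** In the counter game, $G(a)\ge1/(8L)$ for every profile $a$ that does not use the last leaf.

*Proof.* Suppose player $i$ plays $z$ with $\operatorname{pos}(z)\le t:=t(a_{-i})$. We claim that $G_i(a)\ge1/(4L)$. Since $z^\circ\in B_1(t)$, we have $U_t(z^\circ)\ge1/2$. This proves the claim when $U_t(z)=0$.

Otherwise $z\in B_j(t)$ for some $j$, and $\operatorname{pos}(z)\le t$ forces $z=t_{\le j}$. So $z\in C_k$ for some $k<L$. Let $j'=j+1$ if $j<L$, and $j'=1$ if $j=L$. Then $\phi(z)=t_{<j'}\,m\in B_{j'}(t)$. If $j'=j^*$, this string lies in $C_L$ because $t_{j^*}<m$. In all cases $\phi(z)\in C_{k+1}$, and therefore
$$G_i(a)\ge\frac1{2L}-\frac1{2L}\cdot\frac12=\frac1{4L}.$$

At most one player has a position larger than that of every opponent. Hence $G(a)\ge\frac1{4L}-\frac3n\ge\frac1{8L}$. ∎

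### 7.2 A Best Response Advances the Counter by at Most One

Call a game on $W$ a *block game* if, whenever $t(a_{-i})<M$, the function $u_i(\cdot,a_{-i})$ is constant on each block of $t(a_{-i})$ and zero elsewhere. The counter game is a block game.

**Lemma 7.4.** In a block game, let every player start at the first leaf, and let the oracle return a best response of least position. Then revealing the last leaf takes at least $M-1$ calls.

*Proof.* Suppose all actions in a query have position at most $t<M$. It suffices to find a best response of position at most $t+1$.

Take any $z$ with $\operatorname{pos}(z)>t$. Let $j$ be its length, and let $z'$ be the length-$j$ prefix of the leaf $t+1$. Then $\operatorname{pos}(z')\le t+1$. We show that $z'$ earns at least as much as $z$ against every profile in the query.

Such a profile determines a leaf $s\le t$. If $z$ is in no block of $s$, it earns zero. Otherwise $z\in B_j(s)$. Both $s$ and $\operatorname{pos}(z)$ extend $s_{<j}$, and $s<t+1\le\operatorname{pos}(z)$. So the leaf $t+1$ also extends $s_{<j}$, and $z'\in B_j(s)$.

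The last leaf extending the single element of $C_0$ is $s$ itself. Both $z$ and $z'$ extend to leaves after $s$, so neither is in $C_0$. They therefore lie in the same block and earn the same payoff. ∎

### 7.3 Proof of Theorem 7.1

Suppose every function $u_i(\cdot,a_{-i})$ has at most $S$ nonzero entries. Then the dimension is at most $1+\log_2S$ at every scale. Indeed, in a shattered tree of depth $D$, the paths that turn right at the root require $2^{D-1}$ distinct actions with positive payoff against one profile.

**Part (a).** Take the counter game with $L=\lfloor1/(32\epsilon)\rfloor$, $n=24L$ and $m=\lceil2^{d/2}\rceil$. Each $U_t$ has at most $Lm\le2^{d-1}$ nonzero entries, so the dimension is at most $d$.

Since $2\epsilon<1/(8L)$, Lemma 7.3 and (3) show that every $\epsilon$-CE uses the last leaf. By Lemma 7.4, this takes at least $m^L-1=2^{\Omega(d/\epsilon)}$ calls.

**Part (b).** Take $L=\lfloor1/(9\sqrt\epsilon)\rfloor$ and $m=2^{d-1}$. We round the counter game using the Lovász local lemma, in the manner of the auction derandomization of Ben-Zwi et al. (2015).

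Independently for each pair $(i,a_{-i})$ with $t(a_{-i})<M$, select block $C_k$ of $t(a_{-i})$ with probability $(\frac12+\frac k{2L})/(L+1)$. With the remaining probability, or if $t(a_{-i})=M$, select the empty set. Let $u_i(\cdot,a_{-i})$ be the indicator of the selected set.

Every outcome is a win-lose block game of dimension at most $1+\log_2m=d$. Its expected payoffs are those of the counter game divided by $L+1$.

Put $g=1/(8L(L+1))$, and fix a profile $a$ that does not use the last leaf. The variables $G_1(a),\dots,G_n(a)$ are independent, and $\mathbb E\,G(a)\ge g$ by Lemma 7.3. Hoeffding's inequality gives
$$\Pr[G(a)<g/2]\le e^{-ng^2/32}.$$
This event shares a random choice only with the events of profiles that differ from $a$ in one coordinate. There are fewer than $n|W|$ of them.

The local lemma says that all bad events can be avoided if each has probability at most $p$, each is mutually independent of all but $D$ others, and $ep(D+1)\le1$. Here it suffices that
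$$e\,n|W|\,e^{-ng^2/32}\le1,$$
which holds for some $n=O(L^5\log m)=O(d\epsilon^{-5/2})$ with $n\ge24L$.

Fix an outcome in which $G(a)\ge g/2$ on every profile without the last leaf. Since $g/2>2\epsilon$, inequality (3) forces every $\epsilon$-CE to use the last leaf. Lemma 7.4 gives the bound $m^L-1=2^{\Omega(d/\sqrt\epsilon)}$. ∎

For $d=2$, each payoff vector in part (b) is the indicator of at most two actions. The game therefore also has dimension at most two under the dual convention of Assos et al. (2023).

### 7.4 Proof of Theorem 7.2

Take $L$ and $n$ as in part (a), and let $m=\lfloor\lambda^{1/3}\rfloor$ and $R=(nM)^4$. Add to the counter game an action $\bot$ that has position 1, always earns zero, and has $\phi(\bot)=z^\circ$. The proof of Lemma 7.3 is unchanged.

**Hiding the actions.** Assign distinct, uniformly random secret symbols $\xi_z\in[R]$ to the strings $z\in W$. The public action set is $[R]^m$. A public action $x$ *represents* the string $vc$ if
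$$x_1=\xi_{v1},\ \dots,\ x_c=\xi_{vc}$$
and $c$ is maximal with this property. If $x_1$ is not of the form $\xi_{v1}$, then $x$ represents $\bot$. Payoffs are those of the represented actions. The number of actions is $2^{O(mL\log m)}\le2^\lambda$.

Every string ending in $m$ has a representative, so the deviations defining $G$ are available and (3) holds. Suppose an $\epsilon$-CE puts mass $\theta$ on profiles that contain the secret symbol of the last leaf. Then
$$\frac{1-\theta}{8L}-2\theta\le2\epsilon\le\frac1{16L},\qquad\text{so}\qquad\theta\ge\frac1{48L}.\tag{4}$$

**What a query reveals.** Let $\Xi_t$ be the labeled collection of symbols $\xi_z$ with $\operatorname{pos}(z)\le t$. With $v=t_{<j}$, a public action represents an element of $B_j(t)$ exactly when it begins with $\xi_{v1},\dots,\xi_{vt_j}$. These symbols belong to $\Xi_t$. Separating $C_0$ from $C_L$ needs one more symbol, whose string has position $t+1$. So $\Xi_{t+1}$ determines the entire payoff vector $U_t$ on the public actions.

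**Simulation.** Suppose the algorithm makes at most $M-2$ queries. Consider a simulator that decodes query $q$ as if $\Xi_q$ contained all the secret symbols, and answers it using $\Xi_{q+1}$. The answer is correct unless the query contains a secret symbol outside $\Xi_q$.

In the simulated run, query $q$ depends only on $\Xi_q$ and the algorithm's randomness. It contains $nm$ symbols. By a union bound, the real and simulated runs differ with probability at most $Mnm|W|/(R-|W|)$.

The simulated output depends only on $\Xi_{M-1}$ and the algorithm's randomness, so $\mathbb E\,\theta\le nm/(R-|W|)$. By (4) and Markov's inequality, the algorithm succeeds with probability at most
$$\frac{Mnm|W|+48Lnm}{R-|W|}<\frac12 .$$
Some choice of secret symbols therefore defeats it, and at least $M-1=\lambda^{\Omega(1/\epsilon)}$ queries are necessary. ∎

## 8 Conclusion and Discussion

Bounded Littlestone dimension guarantees that approximate coarse and correlated equilibria exist, but the two have very different oracle complexities. A CCE can be found with a number of best responses polynomial in $n$ and $1/\epsilon$, and the optimal degree in $1/\epsilon$ is $\Theta(d)$. For CE, exponential dependence on $1/\epsilon$ is unavoidable, whether or not the algorithm minimizes regret.

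Three questions remain. Our CE lower bounds use a number of players that grows with $1/\epsilon$, and we do not know the complexity for two players at constant dimension. Algorithm 1 magnifies its offsets, so its analysis does not cover best responses with additive error of order $\epsilon$. Finally, a factor $\log(1/\epsilon)$ separates the exponents in Theorems 6.1 and 7.1(a).
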